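# The Minimax Boundary for Correlation-Matrix Tests of Cross-Sectional Independence in Gaussian ARMA Panels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how weak a cross-sectional dependence can be detected from the sample correlation matrix $R$ of an $n\times T$ separable Gaussian panel. The units share a known ARMA temporal covariance with a positive, nonconstant spectral density. The population correlation matrix $R_*$ has bounded operator norm, and $T$ and $n/T$ exceed a constant. Over all tests that are functions of $R$, the minimax boundary for $\|R_*-I_n\|_F^2$ has order
$$\min\{(n/T)^{2k/(2k-1)},\;n/\sqrt T\},$$
where $k\ge2$ is the order of the flattest critical point of the spectral density. For an AR(1) process the exponent is $4/3$, and the two regimes meet at $n=T^{5/2}$. Two linear spectral statistics attain the boundary. As $T$ and $n/T$ diverge, the LM test needs a signal of order at least $(n/T)^{3/2}$ to be consistent, whereas the boundary for tests that use the whole panel is $n/T$. Part of the power that the LM test loses to serial correlation can therefore be recovered from $R$, and the rest cannot.

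## 1 Introduction

The LM test of Breusch and Pagan (1980) depends on a panel only through its sample correlation matrix. So do its high-dimensional version (Schott, 2005), the likelihood ratio test, and tests based on the largest correlation or eigenvalue. With temporally independent Gaussian data, quadratic statistics cannot be improved much. Cai and Ma (2013) prove that they attain the minimax rate against Frobenius-norm alternatives. Hansen, Ploberger, and Tong (2026) prove that they attain an exact weighted-power envelope when the dimensions grow proportionally.

Hounyo, Kao, and Kim (2026), henceforth HKK, calibrate $\operatorname{Tr}(R^2)$ when the units share a known short-memory temporal covariance $\Gamma$. Let $\lambda=T/n$. Under proportional growth, their test detects the signal $\|R_*-I_n\|_F^2$ at the scale
$$\sigma_n=\left(4\tau_{2,T}^2/\lambda^2+8K_T/\lambda^3\right)^{1/2},\tag{1}$$
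where $\tau_{2,T}=T^{-1}\operatorname{Tr}\Gamma^2$ and $K_T=T^{-1}\|\Gamma^2-\tau_{2,T}\Gamma\|_F^2$. The second term vanishes for white noise. Otherwise, in panels with many more units than periods, it raises the scale from $n/T$ to $(n/T)^{3/2}$. HKK make no minimax claim for this boundary. The loss might be due to the choice of statistic, or it might already occur when the panel is reduced to $R$.

Earlier work on dependence in both dimensions does not separate these possibilities. Efron (2009) and Hoff (2016) describe the difficulties caused by an unknown covariance in the other dimension, and Chen and Liu (2018) study a maximum-type test. Dobriban (2017) finds optimal linear spectral statistics for detecting spikes over a general population spectrum. He works under proportional growth and optimizes within that class of statistics.

We show that both possibilities contribute, and we find the order of each contribution. Consider Gaussian AR(1) data with a known nonzero coefficient and bounded $\|R_*\|_{op}$. As $T\to\infty$ and $n/T\to\infty$, the required signal is as follows.

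| Procedure | Order of the signal |
|---|---|
| Best test based on the whole panel | $n/T$ |
| Best test based on $R$ | $\min\{(n/T)^{4/3},\,n/\sqrt T\}$ |
| LM test | at least $(n/T)^{3/2}$ |

The middle row is the main result. We prove it, with $2k/(2k-1)$ in place of $4/3$, for every ARMA process whose spectral density is positive and nonconstant. No upper bound on $n$ is needed. The lower bound follows from a finite-sample inequality that holds for every positive-definite $\Gamma$ and also covers tests based on the sample covariance matrix.

Section 2 sets out the problem. Section 3 gives the lower bound and the tests that attain it. Section 4 treats the LM test and the whole-panel benchmark, and Section 5 concludes. The proofs are in the Appendix.

## 2 Model and Hypotheses

### 2.1 Model Specification

Let $X=U^{1/2}Z\Gamma^{1/2}\in\mathbb R^{n\times T}$, with $U$ and $\Gamma$ positive definite and $\Gamma$ known. Put $S=XX'/T$, and let $R$ and $R_*$ be the correlation matrices of $S$ and $U$. An orthogonal transformation of the columns of $X$ leaves $S$ unchanged. In all calculations we therefore take $\Gamma=\operatorname{diag}(\nu_1,\dots,\nu_T)$.

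Write $x_i$ for the $i$th row of $X$ as a column vector, and define
$$w_i=\frac{T}{\|x_i\|^2},\qquad y_i=w_i^{1/2}x_i,\qquad W=\frac1n\sum_{i=1}^ny_iy_i'.$$
For $n\ge T$, the eigenvalues $l_1,\dots,l_T$ of $W$ are the nonzero eigenvalues of $\lambda R$. By sign symmetry, $\tilde\Gamma=\mathbb EW=\operatorname{diag}(\tilde\nu_1,\dots,\tilde\nu_T)$. This matrix does not depend on $U$.

### 2.2 Hypotheses

We test $H_0:R_*=I_n$. The signal is $s(U)=\|R_*-I_n\|_F^2$. For a fixed $\kappa\ge2$, the class of alternatives is
$$\mathcal U(s)=\{U\succ0:\ \|R_*\|_{op}\le\kappa,\ s(U)\ge s\}.$$
Assumption 4 of HKK implies an operator-norm bound of this form. A test is a measurable function with values in $[0,1]$. We write $\mathbb E_0$ for expectation at $U=I_n$.

### 2.3 Assumptions

**Assumption 1.** $Z$ is a matrix of independent standard normal variables.

**Assumption 2** (ARMA temporal covariance). In the original time coordinates, $\Gamma=(\gamma_{|t-u|})$, where $(\gamma_h)$ is the autocorrelation sequence of a fixed stationary ARMA process. Its spectral density $f(\omega)=\sum_h\gamma_{|h|}e^{ih\omega}$ is positive and nonconstant.

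Let $f_-=\min f$ and $f_+=\max f$, so that $\nu_t\in[f_-,f_+]$. The *order* of a critical point of $f$ is the order of the first nonvanishing derivative there. Let $k\ge2$ be the largest such order, and let $x_0$ be the value of $f$ at a critical point of order $k$. Define
$$s^*_{n,T}=\min\left\{(n/T)^{2k/(2k-1)},\ n/\sqrt T\right\}.$$
The first term is the smaller one exactly when $n\le T^{k+1/2}$.

**Remark 1** (Examples). For AR(1), MA(1), and ARMA(1,1) processes, $f$ is a fractional linear function of $\cos\omega$, so $k=2$. An MA(2) process with $\gamma_1=-4\gamma_2\ne0$ has $k=4$ and exponent $8/7$.

## 3 Main Results

### 3.1 Lower bound

Define
$$D_n(\Gamma)=\frac{T^3}{n}+\min_{\mathcal N}\Bigg\{|\mathcal N|+\frac1n\sum_{t=1}^T\Bigg(\sum_{u:(t,u)\notin\mathcal N}\frac{\nu_t}{\nu_t-\nu_u}\Bigg)^2\Bigg\}.\tag{2}$$
The minimum is over symmetric sets of ordered pairs that contain every $(t,u)$ with $\nu_t=\nu_u$.

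**Theorem 1** (Lower Bound). *There are absolute constants $C$ and $T_0$ with the following property. Let Assumption 1 hold, let $\Gamma$ be any positive-definite matrix, and let $T\ge T_0$, $n\ge4T$, and $0<s\le n/16$. Then every test $\psi$ that is a function of $S$ satisfies*
$$\inf_{U\in\mathcal U(s)}\mathbb E_U\psi\le\mathbb E_0\psi+C\,\frac{(1+s)\sqrt{D_n(\Gamma)}}{n}.$$

**Lemma 1** (ARMA Spectra). *Under Assumption 2, $\sqrt{D_n(\Gamma)}\le Cn/s^*_{n,T}$ for $n\ge T$, where $C$ depends only on $f$.*

**Remark 2** (Interpretation of Theorem 1). Dependence between rows acts like a loss of sample size, as Efron (2009) observed. Our alternatives make this exact. They turn $X'X/n$ into a normalized Wishart matrix with the same mean and fewer degrees of freedom.

The whole panel reveals this change through the variances of all $T^2$ entries. The matrix $S$ retains only the eigenvalues. In (2), pairs of nearby temporal eigenvalues, collected in $\mathcal N$, are counted in full. The other pairs enter only through sums of the kind found in Lawley's (1956) formula for eigenvalue bias.

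### 3.2 Two rate-optimal tests

Both statistics involve a large constant $L$, fixed in the proofs.

*The cluster statistic.* Put
$$\eta_0=\lambda^{k/(2k-1)},\qquad b=T\eta_0^{1/k}=n\eta_0^2,\qquad\eta=L\eta_0.\tag{3}$$
Choose $t_0$ to minimize $|\nu_t-x_0|$. Set $z=\tilde\nu_{t_0}+i\eta$ and $\theta_0=\operatorname{Tr}\{\Gamma(z-\tilde\Gamma)^{-1}\}$. With the principal logarithm, define
$$F_1=-\operatorname{Re}\Bigg\{\frac{|\theta_0|^2}{\theta_0^2}\sum_{a=1}^T\log(z-l_a)\Bigg\}.$$

*The dispersion statistic.* Fix a nondegenerate closed interval $J\subset(f_-,f_+)$ that contains no critical value of $f$. Let $c_1,\dots,c_m$ be a maximal $T^{-1}$-separated subset of the $\tilde\nu_t$ in $J$. Let $a_j$ be the smallest of the numbers $L^hn^{-1/2}$, $h=1,2,\dots$, for which no $\tilde\nu_t$ satisfies $a_j<|\tilde\nu_t-c_j|\le La_j$.

Fix a smooth function $\chi$ with values in $[0,1]$ that equals one on $[-1/4,1/4]$ and vanishes outside $[-1/2,1/2]$. Define $g$ by $g(0)=0$ and
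$$g'(x)=\sum_{j=1}^m(x-c_j)\chi\Big(\frac{x-c_j}{La_j}\Big),\qquad\text{and put}\qquad F_2=\frac{n}{\sqrt T}\sum_{a=1}^Tg(l_a).$$

Both statistics are functions of $R$ and the known $\Gamma$. Let $F=F_1$ if $n\le T^{k+1/2}$, and $F=F_2$ otherwise.

**Theorem 2** (Mean and Variance). *Under Assumptions 1 and 2, there are positive constants $L,c,C,C_0$, depending only on $f$ and $\kappa$, such that the following hold for $T\ge C_0$ and $n\ge C_0T$:*
$$\operatorname{Var}_U(F)\le C\quad\text{for }U\in\mathcal U(0),\qquad\mathbb E_UF-\mathbb E_0F\ge c\,\frac{s(U)}{s^*_{n,T}}\quad\text{for }U\in\mathcal U(C_0s^*_{n,T}).$$

**Remark 3** (Interpretation of Theorem 2). About $b$ temporal eigenvalues lie within $\eta_0=\sqrt{b/n}$ of $x_0$, too close together to be resolved with $n$ rows. Cross-sectional dependence widens the corresponding cluster of sample eigenvalues, and $F_1$ detects this at signal $n/b$. It is a complex-argument version of the statistic that Onatski, Moreira, and Hallin (2013) obtain for spike detection.

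When $n$ is very large, a positive fraction of the eigenvalues can be resolved into groups of bounded size. The statistic $F_2$ measures their scatter and detects a variance inflation of order $T^{-1/2}$.

### 3.3 Detection boundary

**Corollary 1** (Minimax Boundary). *Let Assumptions 1 and 2 hold, and let $\varepsilon\in(0,1)$. There are positive constants $c_\varepsilon,C_\varepsilon$, depending only on $f,\kappa,\varepsilon$, such that for $T\ge C_\varepsilon$ and $n\ge C_\varepsilon T$:*

*(a) every test based on $R$ has power at most its size plus $\varepsilon$ at some $U\in\mathcal U(c_\varepsilon s^*_{n,T})$;*

*(b) some test based on $R$ has size at most $\varepsilon$ and power at least $1-\varepsilon$ at every $U\in\mathcal U(C_\varepsilon s^*_{n,T})$.*

Part (a) follows from Theorem 1 and Lemma 1, since $s^*_{n,T}$ is large when $T$ and $n/T$ are. For part (b), reject when $F-\mathbb E_0F>(C/\varepsilon)^{1/2}$, and apply Theorem 2 and Chebyshev's inequality.

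## 4 Power of the LM Test

The theory of HKK assumes proportional growth. To compare tests when $n/T\to\infty$, we center their statistic at its exact null mean:
$$LM=\{\operatorname{Tr}(R^2)-\mathbb E_0\operatorname{Tr}(R^2)\}/\sigma_n.$$

**Proposition 1** (LM Test). *Let Assumptions 1 and 2 hold, with $T\to\infty$ and $n/T\to\infty$. If $U\in\mathcal U(0)$ and $s(U)=o\{(n/T)^{3/2}\}$, then*
$$\{1+s(U)/n\}^{-1/2}LM\overset{d}{\longrightarrow}N(0,1).$$

Suppose that $s^*_{n,T}\ll s(U)\ll\min\{n,(n/T)^{3/2}\}$. Then the power of the LM test tends to its level, while the test based on $F$ is consistent. Moreover, $s(U)\le(\kappa-1)n$. Hence, when $n/T^3\to\infty$, the LM test is inconsistent against every sequence of alternatives in the class.

**Proposition 2** (Whole Panel). *Under Assumption 1, for any known positive-definite $\Gamma$, both conclusions of Corollary 1 hold for tests based on $X$, with $n/T$ in place of $s^*_{n,T}$.*

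This is the rate of Cai and Ma (2013), applied after whitening. We record it so that all three comparisons use the same alternatives. Since $s^*_{n,T}\gg n/T$ as $T$ and $n/T$ diverge, reducing the panel to $R$ costs an unbounded factor.

## 5 Conclusion and Discussion

In wide Gaussian ARMA panels, the exponent $3/2$ implicit in (1) can be lowered to $2k/(2k-1)$ using the same correlation matrix. This is the best possible order until $n$ reaches $T^{k+1/2}$, after which the best order is $n/\sqrt T$. Any further gain requires information that the sample covariance matrix does not contain.

The results identify orders, not sharp constants. Like the oracle test of HKK, our tests use the true $\Gamma$. The lower bound does not cover the feasible tests of HKK, which also use sample autocovariances. Its alternatives are nearly singular, as their Assumption 4 permits, and we have not treated the class in which the smallest eigenvalue of $R_*$ is also bounded below.

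---

## Appendix A. Preliminary Results

Unless stated otherwise, $c$ and $C$ depend only on $f$, $\kappa$, and a fixed moment order. Dependence on $L$ is shown by a subscript. We take $n\ge T$ with $T$ sufficiently large, and write $\|\cdot\|_p$ for the $L^p$ norm.

We use four standard facts.

**(G1)** If $\xi\sim N(0,\Sigma)$, $p\ge2$, and $h$ is in the Gaussian Sobolev space, then
$$\|h(\xi)-\mathbb Eh(\xi)\|_p\le C_p\|\Sigma\|_{op}^{1/2}\,\big\|\,|\nabla h(\xi)|\,\big\|_p$$
(Pisier, 1986). The functions below are locally Lipschitz outside sets of codimension at least $T$, and their derivatives have the required moments for large $T$. Thus (G1) and Gaussian integration by parts apply to them.

**(G2)** An $m\times T$ standard Gaussian matrix with $m\ge T$ has all its singular values within $\sqrt T+v$ of $\sqrt m$, with probability at least $1-2e^{-v^2/2}$ (Davidson & Szarek, 2001).

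**(G3)** The sample covariance matrix $\hat\Sigma$ of $n$ independent $N(0,\Sigma)$ vectors satisfies
$$\mathbb E\|\hat\Sigma-\Sigma\|_{op}\le C\{(\|\Sigma\|_{op}\operatorname{Tr}\Sigma/n)^{1/2}+\operatorname{Tr}\Sigma/n\}$$
(Koltchinskii & Lounici, 2017).

**(G4)** If $x,\tilde x$ are jointly Gaussian $N(0,\Gamma)$ vectors with cross-covariance $\rho\Gamma$, then $\operatorname{Cov}\{g(x),h(\tilde x)\}=\sum_{j\ge1}\rho^j\langle g_j,h_j\rangle$. Here $g_j,h_j$ are the Hermite components of degree $j$ (Mehler's formula).

The interpolation and resolvent calculations follow the general method of Pastur and Shcherbina (2011). HKK also use the Poincaré inequality to control row normalization.

### A.1 Temporal eigenvalues

Let $\mathcal C$ be the finite set of critical values of $f$. Let $\mu$ be the law of $f(\omega)$ for uniform $\omega$.

**Lemma A.1** (Counting). *Every interval $I$ contains $T\mu(I)+O(1)$ of the $\nu_t$, uniformly in $I$. Consequently, for all $x$ and $\varrho>0$,*
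$$\#\{t:|\nu_t-x|\le\varrho\}\le C\left[1+T\varrho\{\varrho+\operatorname{dist}(x,\mathcal C)\}^{1/k-1}\right].\tag{A.1}$$
*For $x=x_0$ and $\varrho\le1$, this count is at least $cT\varrho^{1/k}-C$.*

*Proof.* The state-space form of an ARMA process gives $\gamma_h=v_1'B^{h-1}v_2$ for $h\ge1$, where $B$ is a fixed matrix with spectral radius below one. The circulant matrix with entries $\sum_{j\in\mathbb Z}\gamma_{|t-u+jT|}$ has eigenvalues $f(2\pi j/T)$. It differs from the Toeplitz matrix $\Gamma$ by the matrix with entries
$$\sum_{j\ge1}\gamma_{t-u+jT}=v_1'B^{t-1}(I-B^T)^{-1}B^{T-u}v_2$$
plus its transpose. This difference has bounded rank, so it changes eigenvalue counts by $O(1)$. Since $f$ has finitely many monotone pieces, the first claim follows.

Taylor expansion at the critical points gives $|f'|\ge c\operatorname{dist}(f,\mathcal C)^{1-1/k}$. Hence $\mu$ has density at most $C\operatorname{dist}(\cdot,\mathcal C)^{1/k-1}$, which yields (A.1). The same expansion gives $\mu[x_0-\varrho,x_0+\varrho]\ge c\varrho^{1/k}$. ∎

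### A.2 Row normalization

The law of $W$ depends on $U$ only through $R_*$. Except in Appendix B, we therefore take $U=R_*=I_n+E$ and write $s=\|E\|_F^2$. Put $p_i=w_ix_i$ and $P_i=I_T-y_iy_i'/T$. With $\partial_{it}=\partial/\partial x_{it}$, differentiation gives
$$\partial_{it}W=n^{-1}(P_ie_tp_i'+p_ie_t'P_i).\tag{A.2}$$

**Lemma A.2** (Normalization). *The following hold for each fixed $p\ge2$, uniformly over $\|U\|_{op}\le\kappa$.*

*(a) $\|w_i-1\|_p\le CT^{-1/2}$.*

*(b) $\tilde\nu_t=\varphi(\nu_t)$, where $\varphi(0)=0$ and $\varphi'=1+O(T^{-1})$ on $[0,f_+]$.*

*(c) The entries of $W-\tilde\Gamma$ have $L^p$ norm at most $Cn^{-1/2}$. The entries of $W-X'X/n$ have variance at most $C/(nT)$.*

*(d) For a locally Lipschitz function $G$ of symmetric matrices,*
$$\|G(W)-\mathbb EG(W)\|_p\le Cn^{-1/2}\big\|\,\|\nabla G(W)\|_F\big\|_{2p}.$$

*Proof.* Drop the row index. Since $\|x\|^2\ge f_-\chi^2_T$, the variable $w$ has bounded moments. With $\delta=\|x\|^2/T-1$, we have $w-1=-w\delta=-\delta+w\delta^2$. This proves (a) and shows that $\mathbb Ew=1+O(T^{-1})$.

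Writing $\|x\|^{-2}=\int_0^\infty e^{-v\|x\|^2}dv$ gives $\tilde\nu_t=\varphi(\nu_t)$ with
$$\varphi(\nu)=T\int_0^\infty\frac{\nu}{1+2v\nu}\,\mathbb Ee^{-v\|x\|^2}dv.$$
Its derivative lies between $\mathbb Ew-4\nu\,\mathbb Ew^2/T$ and $\mathbb Ew$. This proves (b).

For a function $h$ of one row, put $[h]_p=\|h\|_p+\|\,|\nabla h|\,\|_p$. Since $|\nabla w|=2w^{3/2}T^{-1/2}$, every monomial $h$ of bounded degree in $w^{1/2}$ and the coordinates of $x$ has $[h]_p\le C$. Also,
$$[(w-1)x_t]_p+[(w-1)x_tx_u]_p\le CT^{-1/2}.\tag{A.3}$$
Part (c) follows from (G1) and Minkowski's inequality.

Finally, (A.2) gives
$$\|\nabla_XG(W)\|_F^2\le\frac4n\|\nabla G\|_F^2\,\Big\|\frac1n\sum_iw_i^2x_ix_i'\Big\|_{op}.$$
The last factor is at most $2\|X\|_{op}^2/n+2n^{-1}\sum_i(w_i-1)^2\|x_i\|^2$. This has bounded moments by (G2) and (a), so (d) follows from (G1). ∎

### A.3 The mean under an alternative

Let $U_r=I_n+rE$ for $0\le r\le1$, and write $\mathbb E_r$ for the corresponding expectation. For a smooth function $G$, let $\mathcal H_{tu,t'u'}$ be its Hessian at $W$, symmetrized within each pair of indices. Define the $T\times T$ matrix $M$ by
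$$M_{uu'}=\sum_t\nu_t\mathcal H_{tu,tu'}.$$

**Lemma A.3** (Interpolation). *Uniformly in $r$,*
$$n^2\frac{d}{dr}\mathbb E_rG(W)=2\,\mathbb E_r\operatorname{Tr}(MX'EX)+O\left\{(T\sqrt s+s)(\mathbb E_r\|\mathcal H\|_F^2)^{1/2}\right\},\tag{A.4}$$
$$\mathbb E_r\|X'EX-rs\Gamma\|_F^2\le CT^2s.\tag{A.5}$$

*Proof. Step 1: Bilinear sums.* For odd functions $g,h$ of one row, let $Y=\sum_{i,j}E_{ij}g(x_i)h(x_j)$. Then
$$|\mathbb E_rY|\le s\|g\|_2\|h\|_2,\qquad\operatorname{Var}_r(Y)\le Cs[g]_4^2[h]_4^2.\tag{A.6}$$
The first bound follows from (G4). For the second, the gradient of $Y$ in $x_i$ is $\nabla g(x_i)\sum_jE_{ij}h(x_j)$ plus the term with $g$ and $h$ exchanged. By (G1),
$$\Big\|\sum_jE_{ij}h(x_j)\Big\|_4\le C\Big(\sum_jE_{ij}^2\Big)^{1/2}[h]_4.$$
A second application of (G1) proves (A.6). Since $\mathbb E_rX'EX=rs\Gamma$, taking coordinates for $g$ and $h$ proves (A.5).

*Step 2: Differentiation.* The Gaussian interpolation formula gives
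$$\frac d{dr}\mathbb E_rG=\frac12\sum_{i\ne j}E_{ij}\sum_t\nu_t\,\mathbb E_r\partial_{it}\partial_{jt}G.$$
Mixed derivatives of $W$ in different rows vanish. By (A.2), the right side therefore equals $2n^{-2}\mathbb E_r\langle\mathcal H,\mathcal T\rangle$, where
$$\mathcal T_{tu,t'u'}=\sum_{i,j}E_{ij}(P_i\Gamma P_j)_{tt'}\,p_{iu}p_{ju'}.$$
Write $\mathcal T=\mathcal T^0+\mathcal T^1+\mathcal T^2$, with
$$\mathcal T^0_{tu,t'u'}=\Gamma_{tt'}(X'EX)_{uu'},\qquad\mathcal T^1_{tu,t'u'}=\Gamma_{tt'}\sum_{i,j}E_{ij}(p_{iu}p_{ju'}-x_{iu}x_{ju'}).$$
The tensor $\mathcal T^0$ gives the main term of (A.4).

*Step 3: Remainders.* By (A.3) and (A.6), each of the $T^3$ possibly nonzero entries of $\mathcal T^1$ has variance $O(s/T)$. Its mean is also $O(s/T)$. Indeed, (A.6) bounds the term quadratic in $p_i-x_i$, and the cross terms are governed by
$$\mathbb E_r\{x_i(p_j-x_j)'\}=rE_{ij}(\tilde\Gamma-\Gamma),\qquad i\ne j.$$

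The tensor $\mathcal T^2$ arises from
$$P_i\Gamma P_j-\Gamma=-\frac{y_iy_i'\Gamma+\Gamma y_jy_j'}{T}+\frac{(y_i'\Gamma y_j)y_iy_j'}{T^2}.$$
Each of its entries is a combination of sums of the form $Y$, with odd monomials $g,h$ and total absolute coefficient $O(T^{-1})$. So each of its $T^4$ entries has variance $O(s/T^2)$ and mean $O(s/T)$.

Changing the sign of a column preserves the law of $X$. The mean of an entry therefore vanishes unless its four indices can be matched in pairs, which leaves at most $3T^2$ entries. Hence $\mathbb E_r\|\mathcal T^1+\mathcal T^2\|_F^2\le C(T^2s+s^2)$, and Cauchy–Schwarz gives (A.4). ∎

## Appendix B. Proofs of Theorem 1 and Lemma 1

### B.1 Proof of Theorem 1

All constants in this proof are absolute. For $m\ge3T$, let $V=X'X$, where $X=Z\Gamma^{1/2}$ has $m$ independent rows. Let $\mathsf P_m$ be the law of the eigenvalues of $V/m$, and let $\mathcal F$ be the $\sigma$-field they generate. Put $\Xi=Z'Z/m-I_T$. Steps 1–3 prove that
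$$d_{TV}(\mathsf P_m,\mathsf P_{m-1})\le C\sqrt{D_m(\Gamma)}/m.\tag{B.1}$$

*Step 1: Removing one row.* Let $\mathcal L$ be the likelihood ratio of the normalized Wishart matrix with $m-1$ degrees of freedom to the one with $m$. The Wishart density gives
$$\log\mathcal L=\text{const}+\tfrac12\{\operatorname{Tr}\Xi-\log\det(I+\Xi)\}.$$
The variable $\mathcal L-1-\log\mathcal L$ is nonnegative, with mean $\mathcal K=-\mathbb E\log\mathcal L$. Therefore
$$2d_{TV}(\mathsf P_m,\mathsf P_{m-1})=\mathbb E|\mathbb E(\mathcal L-1\mid\mathcal F)|\le\operatorname{sd}\{\mathbb E(\log\mathcal L\mid\mathcal F)\}+2\mathcal K.\tag{B.2}$$
Bound $\mathcal K$ by the sum of the two Kullback–Leibler divergences. Bartlett's decomposition then gives
$$2\mathcal K\le\mathbb E\log\chi_m^2-\mathbb E\log\chi^2_{m-T}-T\log\frac m{m-1}\le\log\frac{m}{m-T-2}-\frac Tm.$$
Here we used $\log(j-2)\le\mathbb E\log\chi_j^2\le\log j$. The right side is $O(m^{-1}+T^2/m^2)$. This is $O(\sqrt{D_m}/m)$, because $D_m\ge T+T^3/m$.

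Next, write $\log\mathcal L=\text{const}+\frac14\|\Xi\|_F^2+\operatorname{Tr}h(I+\Xi)$, where $h'(x)=-(x-1)^2/(2x)$. By (G1) and (G2),
$$\operatorname{Var}\{\operatorname{Tr}h(I+\Xi)\}\le\frac Cm\mathbb E\left\{\|\Xi\|_{op}^4\operatorname{Tr}(I+\Xi)^{-1}\right\}\le\frac{CT^3}{m^3}.\tag{B.3}$$
The last step uses the fact that each diagonal entry of $(I+\Xi)^{-1}$ is distributed as $m/\chi^2_{m-T+1}$.

*Step 2: A rotation identity.* Rotate columns $t$ and $u$ of $X$. This preserves both Lebesgue measure and the eigenvalues of $V$. At angle zero, the derivatives of $V_{tu},V_{tt},V_{uu}$ are $V_{uu}-V_{tt}$, $2V_{tu}$, and $-2V_{tu}$. The derivative of the log density of $X$ is thus $V_{tu}(\nu_t-\nu_u)/(\nu_t\nu_u)$.

For bounded $\mathcal F$-measurable $\psi$, make this change of variables in the integral $\mathbb E(\psi V_{tu})$ and differentiate in the angle. The result is
$$\mathbb E\Big\{V_{uu}-V_{tt}+\frac{\nu_t-\nu_u}{\nu_t\nu_u}V_{tu}^2\,\Big|\,\mathcal F\Big\}=0.$$
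For $\nu_t\ne\nu_u$, this is equivalent to
$$\mathbb E(\Xi_{tu}^2\mid\mathcal F)=\frac1m+\frac1m\mathbb E\Big(\frac{\nu_t\Xi_{tt}-\nu_u\Xi_{uu}}{\nu_t-\nu_u}\,\Big|\,\mathcal F\Big).\tag{B.4}$$

*Step 3: Projection of the quadratic term.* Fix $\mathcal N$, and let $h_t$ be the inner sum in (2). By (B.4), $\|\Xi\|_F^2$ has the same conditional mean, up to an additive constant, as
$$\sum_{(t,u)\in\mathcal N}\Xi_{tu}^2+\frac2m\sum_th_t\Xi_{tt}.$$
The gradient of the first sum in $Z$ is $4Z\Xi_{\mathcal N}/m$, where $\Xi_{\mathcal N}$ keeps only the entries in $\mathcal N$. By (G1) and (G2), its variance is at most $C|\mathcal N|/m^2$. The second sum has independent terms and variance $8m^{-3}\sum_th_t^2$. Conditioning does not increase variance, so (B.2) and (B.3) give (B.1).

*Step 4: The alternatives.* Let $q=\lceil3s\rceil\le n/4$, and let $P$ be a uniformly distributed orthogonal projection of rank $q$ in $\mathbb R^n$. For small $\delta>0$, put
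$$U=\frac n{n-q}\{I_n-(1-\delta)P\}.$$
Each $P_{ii}$ has the Beta$(q/2,(n-q)/2)$ distribution. Hence $\max_iP_{ii}\le1/2$ except with probability $O(ne^{-cn})$. On that event, $\|R_*\|_{op}\le2$ and
$$s(U)\ge(1-\delta)^2\sum_iP_{ii}(1-P_{ii})\ge(1-\delta)^2q/2\ge s.$$

Under this mixture, $X'X/n$ is distributed as $(V_1+\delta V_2)/(n-q)$. Here $V_1,V_2$ are independent Wishart matrices with scale $\Gamma$ and with $n-q$ and $q$ degrees of freedom. Since $V_1$ has a density, this law converges in total variation to that of $V_1/(n-q)$ as $\delta\to0$.

Under both the mixture and the null, $S$ is orthogonally invariant. Its conditional law given its eigenvalues is therefore the same in the two cases. Letting $\delta\to0$ and using the triangle inequality,
$$\inf_{\mathcal U(s)}\mathbb E_U\psi-\mathbb E_0\psi\le Cne^{-cn}+\sum_{m=n-q+1}^nd_{TV}(\mathsf P_m,\mathsf P_{m-1}).$$
In this range $D_m\le\frac43D_n$, so (B.1) completes the proof. ∎

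### B.2 Proof of Lemma 1

First let $n\le T^{k+1/2}$. Then $b\ge\sqrt T$ and $s^*_{n,T}=n/b$, so we must show that $D_n\le Cb^2$. Put
$$v_t=1+\operatorname{dist}(\nu_t,\mathcal C)/\eta_0,\qquad\delta_t=\eta_0v_t^{-1/(2k)},$$
and take $\mathcal N=\{(t,u):|\nu_t-\nu_u|\le\max(\delta_t,\delta_u)\}$.

By (A.1), $\#\{t:v_t\le v\}\le Cbv^{1/k}$ for $v\ge1$. Since $1/k\le1/2$, summing over dyadic ranges gives
$$\sum_tv_t^{-3/4}\le Cb.\tag{B.5}$$
For $\varrho\ge\delta_t$, we have $\varrho+\operatorname{dist}(\nu_t,\mathcal C)\ge c(\varrho+\eta_0v_t)$. The number $N_t(\varrho)$ of eigenvalues within $\varrho$ of $\nu_t$ is then at most $C\{1+T\varrho(\varrho+\eta_0v_t)^{1/k-1}\}$. By (B.5),
$$|\mathcal N|\le2\sum_tN_t(\delta_t)\le C\sum_t\left(1+bv_t^{-1+1/(2k)}\right)\le Cb^2.$$
For the remaining pairs,
$$|h_t|\le C\int_{\delta_t}^\infty\frac{N_t(\varrho)}{\varrho^2}d\varrho\le\frac C{\delta_t}+\frac{Cb}{\eta_0}v_t^{1/k-1}(1+\log v_t)\le\frac C{\delta_t}+\frac{Cb}{\eta_0}v_t^{-3/8}.$$
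Since $v_t\le C/\eta_0$, (3) gives $1/(n\delta_t^2)\le CT/b^2\le C$. Therefore
$$\frac1n\sum_th_t^2\le CT+\frac{Cb^3}{n\eta_0^2}\le Cb^2.$$
Finally, $T^3/n=T^2\lambda\le b^2$.

This argument allows real values of $n$, and $D_n$ is nonincreasing in $n$. For $n>T^{k+1/2}$, the bound at $n=T^{k+1/2}$ thus gives $D_n\le CT$, as required. ∎

## Appendix C. Proof of Theorem 2

All estimates hold under $U_r$, uniformly in $r\in[0,1]$. We choose $L$ first and $C_0$ afterwards.

### C.1 The cluster statistic

Here $n\le T^{k+1/2}$, so $b\ge\sqrt T$. We take $C_0$ large enough that $\eta\le1$. Put
$$Q=(z-W)^{-1},\quad Q_0=(z-\tilde\Gamma)^{-1},\quad A=|Q_0|^{1/2},\quad\Theta=\operatorname{Tr}A^2,\quad\theta=\operatorname{Tr}(\Gamma Q).$$
Lemma A.1 gives $|\nu_{t_0}-x_0|=O(T^{-k})=o(\eta_0)$. By Lemmas A.1 and A.2(b), the number of $\tilde\nu_t$ within $\varrho$ of $\tilde\nu_{t_0}$ is then of order $T\varrho^{1/k}$ for $\eta_0\le\varrho\le1$. It follows that $\Theta\asymp T\eta^{1/k-1}$ and $|\theta_0|\ge|\operatorname{Im}\theta_0|\ge c\Theta$. Moreover,
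$$\frac{\Theta}{n\eta}\asymp L^{1/k-2}\le L^{-3/2},\qquad\frac{\Theta^2}{nT}\le CL^{-3/2},\qquad\eta\sqrt n\ge T^{1/4},\qquad\Theta\eta\ge cb.\tag{C.1}$$

*Step 1: Resolvent bounds.* Let $\Delta=\|A(W-\tilde\Gamma)A\|_{op}$. Diagonalizing $U_r$ writes $X'X-n\Gamma$ as $\sum_ju_j(\xi_j\xi_j'-\Gamma)$, with independent $\xi_j\sim N(0,\Gamma)$ and $u_j\in[0,\kappa]$. By convexity in the weights and Jensen's inequality, (G3) applies to such sums at the cost of a factor $\kappa$.

Bound the difference between $W$ and $X'X/n$ in Frobenius norm, using Lemma A.2(c). This gives
$$\mathbb E_r\Delta\le C\left\{\sqrt{\frac{\Theta}{n\eta}}+\frac\Theta n+\frac{\Theta}{\sqrt{nT}}\right\}\le CL^{-3/4}.$$
As a function of $W$, $\Delta$ is $\eta^{-1}$-Lipschitz. Hence $\|\Delta-\mathbb E_r\Delta\|_p\le CT^{-1/4}$. For large $L$, the event $\mathcal E=\{\Delta\le L^{-1/2}\}$ therefore fails with probability smaller than any fixed power of $T^{-1}$.

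Always $\|Q\|_{op}\le1/\eta$, and both $n$ and $1/\eta$ are polynomially bounded in $T$. By Hölder's inequality, the contributions of $\mathcal E^c$ are absorbed in all the bounds below.

The diagonal matrix $A(z-\tilde\Gamma)A$ is unitary. On $\mathcal E$, a Neumann series thus gives
$$\|A^{-1}QA^{-1}\|_{op}\le2,\qquad|\theta-\theta_0|\le CL^{-1/2}\Theta,\qquad\|Q\|_F^2\le4\min(\Theta/\eta,\Theta^2).\tag{C.2}$$
Let $G(W)=-\sum_a\log(z-l_a)$. The gradients of $G$ and $\theta$ are $Q$ and $Q\Gamma Q$. Lemma A.2(d) and (C.1) yield
$$\operatorname{Var}_r(F_1)\le C,\qquad\|\theta-\bar\theta\|_2\le C/\eta,\qquad\text{where }\bar\theta=\mathbb E_r\theta.\tag{C.3}$$

*Step 2: A closed equation.* For a deterministic $n\times n$ matrix $H$, let $\Lambda(H)=\mathbb E_r\operatorname{Tr}(QX'HX)$. We claim that
$$\Lambda(H)=\bar\theta\operatorname{Tr}(U_rH)+\frac{\bar\theta}{n}\Lambda(U_rH)+O(\Theta\|H\|_F).\tag{C.4}$$
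By linearity, it suffices to treat real $H$. Let $d_j'$ be the $j$th row of $U_rHX$. Gaussian integration by parts and (A.2) give
$$\Lambda(H)=\bar\theta\operatorname{Tr}(U_rH)+\frac1n\sum_j\mathbb E_r\Big\{\theta\,d_j'Qp_j+d_j'Q\Gamma Qp_j-\frac2T(d_j'Qp_j)(y_j'\Gamma Qy_j)\Big\}.$$
On $\mathcal E$, the expression in braces differs from $\bar\theta\,d_j'Qx_j$ by at most
$$C\|Ad_j\|\,\|Ax_j\|\left\{|\theta-\bar\theta|+\Theta|w_j-1|+w_j/\eta\right\}.$$
The last factor has $L^2$ norm at most $C(\eta^{-1}+\Theta T^{-1/2})\le C\sqrt n$.

Also $d_j\sim N(0,\varsigma_j^2\Gamma)$, with $\sum_j\varsigma_j^2\le C\|H\|_F^2$. The product $\|Ad_j\|\|Ax_j\|$ thus has $L^2$ norm at most $C\varsigma_j\Theta$. Since $\sum_j\varsigma_j\le C\sqrt n\|H\|_F$, (C.4) follows.

Put $\vartheta=\bar\theta/n=O(L^{-3/2})$, and apply (C.4) with $H=(I-\vartheta U_r)^{-1}E$. The function $u\mapsto u/(1-\vartheta u)$ has derivative $1+O(|\vartheta|)$ on $[0,\kappa]$. Since $\operatorname{Tr}E=0$, we obtain
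$$\begin{aligned}\Lambda(E)&=\bar\theta\operatorname{Tr}\{EU_r(I-\vartheta U_r)^{-1}\}+O(\Theta\sqrt s)\\&=\bar\theta rs\{1+O(|\vartheta|)\}+O(\Theta\sqrt s).\end{aligned}\tag{C.5}$$

*Step 3: Assembly.* The Hessian of $G$ is $\mathcal H_{tu,t'u'}=(Q_{tt'}Q_{uu'}+Q_{tu'}Q_{ut'})/2$. Hence $2M=\theta Q+Q\Gamma Q$ and $\|\mathcal H\|_F\le\|Q\|_F^2$. By (A.5), (C.2), and (C.3),
$$|\mathbb E_r\operatorname{Tr}(Q\Gamma QX'EX)|+|\mathbb E_r\{(\theta-\bar\theta)\operatorname{Tr}(QX'EX)\}|\le C(T\sqrt s+s)\Theta/\eta.$$
Combining this with (A.4) and (C.5),
$$n^2\frac d{dr}\mathbb E_rG=\theta_0^2rs\{1+O(L^{-1/2})\}+O\{\Theta^2\sqrt s+(T\sqrt s+s)\Theta/\eta\}.$$
Fix $L$ large. Multiply by $|\theta_0|^2/\theta_0^2$, take real parts, and integrate over $r$. Using $\Theta\eta\ge cb$ and $b\le T$, we get
$$\mathbb E_UF_1-\mathbb E_0F_1\ge\frac{\Theta^2}{n^2}\Big\{cs-C\,\frac{T\sqrt s+s}{b}\Big\}.$$
If $s\ge C_0n/b=C_0\lambda^{-2k/(2k-1)}$, then $s\ge C_0(T/b)^2$. Since also $b\ge\sqrt T$, the term in braces is at least $cs/2$ for large $C_0$. By (C.1), $\Theta^2/n^2\ge c_Lb/n$. This proves the theorem for $F_1$. ∎

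### C.2 The dispersion statistic

Here $n\ge T^{5/2}$. Fix a closed interval $J'$ that contains $J$ in its interior and contains no critical value. By Lemmas A.1 and A.2(b), every interval of length $1/T$ in a fixed neighborhood of $J'$ contains $O(1)$ of the $\tilde\nu_t$, while $J$ contains at least $cT$ of them. Thus $m\asymp T$.

The pigeonhole principle gives $Ln^{-1/2}\le a_j\le C_Ln^{-1/2}$. In particular, $La_jT\log T=o(1)$. The summands of $g'$ have disjoint supports, so
$$|g'|\le C_Ln^{-1/2}\le1/T,\qquad|g''|\le C.$$
Let $G=\operatorname{Tr}g(W)$. Lemma A.2(d) gives $\operatorname{Var}_r(G)\le C_LT/n^2$, which is the required variance bound.

*Step 1: Locating the eigenvalues.* Let $x\in J'$ be at distance $d>0$ from the set of $\tilde\nu_t$, and put $A_x=|\tilde\Gamma-x|^{-1/2}$. Call $x$ *stable* if $\|A_x(W-\tilde\Gamma)A_x\|_F<1$. By Sylvester's law of inertia, a stable point is not an eigenvalue of $W$, and $W$ and $\tilde\Gamma$ have equally many eigenvalues below it.

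Since $\operatorname{Tr}A_x^2\le C(d^{-1}+T\log T)$, Lemma A.2(c) gives
$$\Pr(x\text{ is not stable})\le C\left\{(d^{-1}+T\log T)/\sqrt n\right\}^p.\tag{C.6}$$
Each subinterval of $J'$ of length $1/T$ contains a point with $d\ge c/T$. Apply (C.6), with $p$ large, to $O(T)$ such points. We obtain an event $\mathcal E$ of probability at least $1-T^{-3}$ on which every interval of length $1/T$ in a fixed neighborhood of $J$ contains $O(1)$ eigenvalues of $W$.

*Step 2: The Hessian.* Write $g'[x,y]$ for the divided difference of $g'$, with $g'[x,x]=g''(x)$. In an eigenbasis of $W$, the Hessian of $G$ multiplies entry $(a,a')$ by $g'[l_a,l_{a'}]$. If $\hat\Gamma$ denotes $\Gamma$ in that basis, then
$$\operatorname{Tr}(M\Gamma)=\sum_{a,a'}\omega_{aa'}\,g'[l_a,l_{a'}],\qquad\omega_{aa'}=\tfrac12(\hat\Gamma_{aa}\hat\Gamma_{a'a'}+\hat\Gamma_{aa'}^2)\in[f_-^2/2,f_+^2].\tag{C.7}$$
We have $|g'[x,y]|\le C\min\{1,(T|x-y|)^{-1}\}$, and $g'[x,y]=0$ unless $x$ or $y$ is in the support of $g'$. Therefore $\|\mathcal H\|_F^2\le CT$ on $\mathcal E$, and $\|\mathcal H\|_F^2\le CT^2$ always. Consequently,
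$$\mathbb E_r\|\mathcal H\|_F^2\le CT,\qquad\mathbb E_r\|M\|_F^2\le CT\,\mathbb E_r\|\mathcal H\|_F^2\le CT^2.\tag{C.8}$$

*Step 3: Positivity.* Let $\Delta_j$ be the contribution to (C.7) of the $j$th summand of $g'$. Take $L\ge8$, and let $\mathcal E_j$ be the event that the four points $c_j\pm2a_j$ and $c_j\pm La_j/2$ are stable. Each of these points is at distance at least $a_j$ from every $\tilde\nu_t$. So (C.6) gives $\Pr(\mathcal E_j^c)\le CL^{-2}+o(1)$.

On $\mathcal E\cap\mathcal E_j$, between one and $C$ eigenvalues lie within $2a_j$ of $c_j$. All the others are farther than $La_j/2$ from $c_j$. The divided difference of the $j$th summand equals one for two inner eigenvalues and zero for two outer ones. For a mixed pair, its absolute value is at most $2a_j/|l_a-l_{a'}|\le8/L$.

There are $O(1)$ mixed pairs at distance below $1/T$, and the remaining mixed pairs contribute $O(a_jT\log T)$. Hence
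$$\Delta_j\ge f_-^2/2-C/L-o(1)\qquad\text{on }\mathcal E\cap\mathcal E_j.$$
On $\mathcal E$, the same division of pairs gives $|\Delta_j|\le C(1+La_jT\log T)\le C$. Off $\mathcal E$, $|\Delta_j|\le CT^2$. For $L$ and then $T$ large, it follows that $\mathbb E_r\Delta_j\ge f_-^2/4$. Summing over $j$ gives $\mathbb E_r\operatorname{Tr}(M\Gamma)\ge cT$.

*Step 4: Assembly.* Lemma A.3, (C.8), and Step 3 give
$$n^2(\mathbb E_UG-\mathbb E_0G)\ge csT-C(T^2\sqrt s+s\sqrt T).$$
If $s\ge C_0n/\sqrt T$, then $s\ge C_0T^2$, and the right side is at least $csT/2$ for large $C_0$. Since $F_2=nG/\sqrt T$, its mean shift is at least a constant times $s\sqrt T/n$. ∎

## Appendix D. Proofs of Propositions 1 and 2

Both proofs use the decomposition
$$\operatorname{Tr}(R^2)=\lambda^{-2}\left\{\|\tilde\Gamma\|_F^2+2\operatorname{Tr}\big(\tilde\Gamma(W-\tilde\Gamma)\big)+\|W-\tilde\Gamma\|_F^2\right\}.\tag{D.1}$$
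Lemma A.2 uses only the eigenvalue bounds on $\Gamma$ and $\operatorname{Tr}\Gamma=T$, so it also covers $\Gamma=I_T$. By its parts (c) and (d), the last term of (D.1), including the factor $\lambda^{-2}$, has standard deviation $O(1/\lambda)$.

The functions $y_{it}y_{iu}$ are even in $x_i$ and have bounded variance. Hence (G4) gives
$$\mathbb E_U\operatorname{Tr}(R^2)-\mathbb E_0\operatorname{Tr}(R^2)=\frac1{T^2}\sum_{i\ne j}\sum_{t,u}\operatorname{Cov}(y_{it}y_{iu},y_{jt}y_{ju})\in[0,Cs].\tag{D.2}$$

**Proof of Proposition 1.** By Lemma A.1, $K_T$ tends to the average of $f^2(f-\tau_2)^2$, where $\tau_2=\lim\tau_{2,T}$. This limit is positive because $f$ is positive and nonconstant. Thus $\sigma_n^2\sim8K_T/\lambda^3$. Both (D.2) and the fluctuation of the last term in (D.1) are therefore negligible relative to $\sigma_n$.

Put $\zeta_i=x_i'(\Gamma-\tau_{2,T}I)x_i$. Then
$$y_i'\tilde\Gamma y_i-T\tau_{2,T}-\zeta_i=(w_i-1)\zeta_i+y_i'(\tilde\Gamma-\Gamma)y_i.$$
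The right side is even in $x_i$ and has bounded $L^2$ norm. By (G4), its sum over $i$ has variance $O(n+s)=O(n)$.

The sum $\sum_i\zeta_i$ is a centered Gaussian quadratic form with matrix $R_*\otimes(\Gamma^2-\tau_{2,T}\Gamma)$. This matrix has bounded operator norm, and the variance $2(n+s)TK_T$ diverges. The sum is therefore asymptotically normal, by Lyapunov's theorem after diagonalization, and it dominates the preceding remainder. Its coefficient in (D.1) is $2/(n\lambda^2)$, which gives the variance $8K_T\lambda^{-3}(1+s/n)$. ∎

**Proof of Proposition 2.** Replacing $X$ by $X\Gamma^{-1/2}$, we may assume that $\Gamma=I_T$. Then $S$ is sufficient for $U$ and $D_n(I_T)\le2T^2$, so Theorem 1 gives the lower bound.

For the upper bound, $\tilde\Gamma=I_T$ and $\operatorname{Tr}W=T$, so the linear term in (D.1) vanishes. Thus $\operatorname{Tr}(R^2)$ has standard deviation $O(n/T)$, uniformly over $\mathcal U(0)$. Every covariance in (D.2) is nonnegative. For $t\ne u$, (G4) shows that it is at least
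$$E_{ij}^2\{\mathbb E(w_ix_{it}^2x_{iu}^2)\}^2\ge cE_{ij}^2.$$
The mean shift is therefore at least $cs$, and Chebyshev's inequality completes the proof. ∎
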